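# Which Polynomials Can Be Privately Computed at the PIR Rate? A Dichotomy for Nearly MDS Storage in Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when private polynomial computation (PPC) over noncolluding coded databases can approach the capacity of private linear computation (PLC). Each message is encoded separately by an arbitrary, possibly nonlinear, code. Any $k$ of the $n$ databases recover it, where $2\le k<n$, and the storage exceeds that of an MDS code by a vanishing fraction. The candidate polynomials have bounded degree and include the messages themselves. As the characteristic and the number of messages grow, the PLC capacity can be approached if and only if the candidates are additive or multiplicative under one common substitution of the variables. Monomials of any fixed degree have this property. For every other candidate set, the download per desired symbol exceeds $n/(n-k)$ by at least $k/(600n)$, and this gap is optimal up to the constant. We also show that, for a fixed number of messages and large fields, nonlinear storage makes the rate loss for polynomials of degree $g$ at most of order $k\log^2 g/n$, compared with $kg/n$ for Lagrange encoding.

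## I. Introduction

Private information retrieval (PIR), which goes back to Chor *et al.* [1], lets a user read one of $f$ stored messages without any single database learning which one. Its capacity is known for replicated databases [2] and for databases coded with an $[n,k]$ maximum distance separable (MDS) code [3]. In the coded case it tends to $1-k/n$ as $f\to\infty$.

In private computation the user wants a function of the messages [4], [5]. For MDS-coded storage, private linear computation (PLC) has the same capacity as PIR [6]. Private polynomial computation (PPC) of degree $g$ was studied for Reed-Solomon (RS) coded storage in [7]–[10], and Zhu *et al.* [11] reached the rate $1-(g(k-1)+1)/n$. All these rates deteriorate with $g$, also for private monomial computation (PMC). In contrast, the outer bounds of [9], [10] reduce to the PLC capacity when the messages are among the candidates. Obead *et al.* [9] therefore asked whether a coded PPC scheme can achieve the PLC capacity.

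In this work, we answer that question in large characteristic, for every candidate set of bounded degree that includes the messages. The storage code is part of the design. It may be nonlinear, but it must encode each message separately and be MDS up to a vanishing storage overhead. We call a candidate set *linearizable* if its multivariate members have the form $F(\sum a_mu_m(x_m))$ or $F(\prod u_m(x_m)^{\nu_m})$, where each variable has one polynomial $u_m$ and one type throughout the set. The results are as follows.

- Linearizable sets approach the PLC capacity for every $f$ as the characteristic grows (Theorem 1). This includes PMC of any fixed degree.
- For every other set, when $k\ge2$ and both $f$ and the characteristic are large, every code and protocol has $1/\mathsf R\ge n/(n-k)+k/(600n)$ (Theorem 3). A single candidate $x_1x_2+x_3$ forces this gap, and so does the pair $x_1+x_2$, $x_1x_2$.
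- Over large fields, all polynomials of degree at most $g$ can be computed at rate $1-O(fk\log^2g)/n$ (Theorem 2).

We do not determine the exact capacity of sets that are not linearizable.

Several ingredients are due to others. Discrete logarithms were used for PMC on replicated databases by Yakimenka *et al.* [12], and for secure multiplication by Jia and Jafar [13]. The two special forms are those of the Elekes–Rónyai theorem [14] and its multivariate version [15]. Lemma 1 extends Tao's criterion for one bivariate polynomial [16] to families. The converse builds on the recursions of [3], [17] and on conditionally independent copies [18]. It can be read as an entropic form of the Reidemeister closure condition for Latin squares. A different lower bound, for quadratic monomials on a two-dimensional RS code without privacy, is given in [19].

## II. Definitions and Problem Statement

### A. Notation

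Let $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. The field $\mathbb F_q$ has characteristic $p$, and entropies are in $q$-ary units. A set in a subscript denotes the corresponding tuple. We write $\partial_m$ for $\partial/\partial x_m$. The degree of a rational function is that of its numerator minus that of its denominator. Throughout, $2\le k<n$ and
$$\rho=\frac kn,\qquad \mathsf C_{\rm PLC}=\frac{1-\rho}{1-\rho^f}.$$

### B. Preliminaries

**Definition 1 (Linearizable set).** A set $\Phi\subseteq\mathbb F_q[x_1,\dots,x_f]$ is *linearizable* if there are a partition $[f]=\mathcal T_+\cup\mathcal T_\times$ and nonconstant $u_1,\dots,u_f\in\mathbb F_q[z]$ such that every $\phi\in\Phi$ that depends on at least two variables equals
$$F\Big(\sum_{m\in\mathcal T_+}a_mu_m(x_m)\Big)\quad\text{or}\quad F\Big(\prod_{m\in\mathcal T_\times}u_m(x_m)^{\nu_m}\Big).$$
Here $F\in\mathbb F_q[z]$, $a_m\in\mathbb F_q$, and the integers $\nu_m\ge0$ may depend on $\phi$.

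In a linearizable set, if $\phi$ depends on $x_m$ and $x_i$, then $\partial_m\phi/\partial_i\phi$ involves only these two variables. Up to a constant, this ratio is the same for all such $\phi$. Hence neither $\{x_1x_2+x_3\}$ nor $\{x_1+x_2,x_1x_2\}$ is linearizable.

We use the achievability part of [6, Thm. 2].

**Proposition 1.** *Let $f$ messages of a suitable length $\mathsf L'$ be stored with a linear $[n,k]$ MDS code over $\mathbb F_q$. For every list of linear combinations of rank $f$, there is a zero-error PLC protocol that downloads $\mathsf L'/\mathsf C_{\rm PLC}$ symbols.*

### C. System Model

The messages $W^{(1)},\dots,W^{(f)}$ are independent and uniform on $\mathbb F_q^{\mathsf L}$, and $W$ denotes their collection.

**Definition 2 (Storage code).** A *storage code with overhead* $\eta\ge0$ maps each message $W^{(m)}$ to $n$ shares $C^{(m)}_1,\dots,C^{(m)}_n$. Each share is a function of $W^{(m)}$ with at most $q^{(1+\eta)\mathsf L/k}$ values, and any $k$ shares determine $W^{(m)}$. Database $j$ stores $C_j=(C_j^{(m)})_{m\in[f]}$.

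The encoders may be nonlinear and may depend on $m$. RS codes with Lagrange encoding [20] have $\eta=0$. For $|\mathcal S|\le k$, completing $\mathcal S$ to $k$ databases gives $H(C_{\mathcal S}^{(m)})\ge \mathsf L-(k-|\mathcal S|)(1+\eta)\mathsf L/k$. Therefore
$$\sum_{j\in\mathcal S}H(C_j^{(m)})-H(C_{\mathcal S}^{(m)})\le\eta\mathsf L. \tag{1}$$
In particular, two disjoint groups of shares of one message, at most $k$ in total, have mutual information at most $\eta\mathsf L$.

### D. Private Polynomial Computation

The candidate set $\Phi=\{\phi^{(1)},\dots,\phi^{(\mu)}\}$ consists of nonconstant polynomials of degree at most $g$. As in [9], it includes the messages: $\phi^{(m)}=x_m$ for $m\in[f]$. The user wants $X^{(v)}=\phi^{(v)}(W)\in\mathbb F_q^{\mathsf L}$, evaluated symbol by symbol.

The user sends queries $Q^{(v)}=(Q_1^{(v)},\dots,Q_n^{(v)})$ that are independent of $W$. The answer $A_j^{(v)}$ is a fixed function of $Q_j^{(v)}$ and $C_j$. We require the following.

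- **[Privacy]** For each $j$, the distribution of $Q_j^{(v)}$ does not depend on $v$.
- **[Recovery]** $H(X^{(v)}\mid A^{(v)}_{[n]},Q^{(v)})=0$ for all $v$.

The rate is $\mathsf R=\mathsf L/\mathsf D$, where $\mathsf D=\sum_jH(A_j^{(v)}\mid Q_j^{(v)})$. For the schemes below we bound $\mathsf D$ by the number of downloaded symbols.

## III. A PPC Scheme for Linearizable Candidate Sets

The idea is to relabel each message before RS encoding, so that every candidate can be read from one linear combination of the labels. Sums and products must share one alphabet, because the type of the desired function is also private.

### A. Relabeling the Messages

Let $\Phi$ be linearizable, $q=p^d$, $p>g^2$, and $\tau=\lfloor\log_{g^2+1}p\rfloor$. We may assume $\deg u_m\le g$. The exponents of every multiplicative candidate satisfy $\sum_m\nu_m\le g$.

To each symbol $x$ of message $m$ we assign one *main symbol* in $\mathbb F_q$ and some *small integers* in $[0:g]$. The first small integer is the position of $x$ among the at most $g$ preimages of $u_m(x)$. If $m\in\mathcal T_+$, the main symbol is $u_m(x)$.

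If $m\in\mathcal T_\times$, a second small integer is the indicator of $u_m(x)=0$. Let $\ell$ be the discrete logarithm of $u_m(x)$ to a fixed primitive element, with $\ell=0$ if $u_m(x)=0$. Write each of the $d$ base-$p$ digits of $\ell$ as $\lceil p/g\rceil\ell_i'+\ell_i''$, where $0\le\ell''_i<p/g$ and $0\le\ell'_i<g$. The main symbol is $(\ell_1'',\dots,\ell_d'')\in\mathbb F_p^d\cong\mathbb F_q$, and the $\ell_i'$ are further small integers.

There are at most $d+2\le3d$ small integers per symbol. We pack $\tau$ of them into each $\mathbb F_p$-coordinate, as digits in base $g^2+1$, using the same layout for all messages of a type. When $\tau$ divides $\mathsf L$, this gives an injective label
$$\lambda_m(W^{(m)})\in\mathbb F_q^{\mathsf L'},\qquad \mathsf L'=(1+3/\tau)\mathsf L.$$

### B. Achievable PPC Rate

**Theorem 1.** *Let $\Phi$ be linearizable, $p>g^2$, and $q\ge n$. Then there is a storage code with overhead $3/\tau$ and a protocol with*
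$$\mathsf R\ge\frac{\mathsf C_{\rm PLC}}{1+3/\tau}.$$
*Conversely, every protocol on a storage code with overhead $\eta<1/f$ has $\mathsf R\le \mathsf C_{\rm PLC}/(1-f\eta)$.*

*Proof.* Store the labels with an $[n,k]$ RS code. A univariate candidate is determined by one label. An additive candidate is determined by the main symbols of $\sum_ma_m\lambda_m(W^{(m)})$.

For a multiplicative candidate, consider $\sum_m\nu_m\lambda_m(W^{(m)})$. Since $\sum\nu_m\le g$, each sum of main coordinates is less than $p$, and each sum of small integers is at most $g^2$. No reduction modulo $p$ and no carry occurs. The user thus learns whether some factor vanishes, and also the weighted sum of the logarithms as an integer. These determine the product.

Now apply Proposition 1 to these linear combinations. That protocol has zero error, so it is correct for all values of the labels. This proves the first claim.

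For the second claim, let $G_m=\sum_jH(A_j\mid W^{(1)},\dots,W^{(m)},Q_j)$, which by privacy does not depend on $v$. Recovery for $v=m$ gives
$$G_{m-1}\ge \mathsf L+H(A^{(m)}_{\mathcal S}\mid W^{(1)},\dots,W^{(m)},Q^{(m)})$$
for every $k$-set $\mathcal S$. Using (1) and averaging over $\mathcal S$, we get $G_{m-1}\ge(1-f\eta)\mathsf L+\rho G_m$. Hence $\mathsf D=G_0\ge(1-f\eta)\mathsf L/\mathsf C_{\rm PLC}$. ∎

### C. Special Case: PMC

Every set of monomials is linearizable, with $\mathcal T_\times=[f]$ and $u_m(z)=z$. No relation between $g$ and $n$ is needed.

**Example 1.** Let $n=4$, $k=2$, $f=2$, and $\Phi=\{x_1,x_2,x_1x_2\}$. The two schemes of [9] have rates $0.381$ and $0.45$. As $p\to\infty$, the overhead in Theorem 1 vanishes and the rate tends to the optimal value $2/3$.

## IV. A PPC Scheme for Polynomials of High Degree

Nonlinear storage also helps when $\Phi$ is not linearizable. We encode the powers $x,x^2,x^4,\dots$ of each symbol with RS codes of dimension larger than $k$. Then $k$ databases cannot decode any one of these codes, but together the codes nearly determine the message.

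**Theorem 2.** *Suppose that each monomial of each candidate involves at most $r$ variables, as always holds for $r=f$. Let*
$$t=\lfloor\log_2g\rfloor+1,\qquad\tilde k=rt(kt-1)+1,$$
*and assume $\tilde k<n$. For every $\eta>0$ and all $q$ large enough in terms of $n,k,g,\eta$, there is a storage code with overhead $\eta$ and a protocol with $\mathsf R\ge1-\tilde k/n$.*

*Proof.* *Storage.* Let $\kappa=kt$. Arrange each message in rows $b\in[n-\tilde k]$ with positions $i\in[\kappa]$. Choose distinct field elements $\alpha_j$ and $\gamma_{b,i}$, and nonzero scalars $a_{b,s,i}$ for $s\in[0:t-1]$. Let $\ell^{(m)}_{b,s}$ be the polynomial of degree less than $\kappa$ with
$$\ell^{(m)}_{b,s}(\gamma_{b,i})=a_{b,s,i}\,\big(W^{(m)}_{b,i}\big)^{2^s},\qquad i\in[\kappa].$$
Database $j$ stores all $\ell^{(m)}_{b,s}(\alpha_j)$, which amounts to $\mathsf L/k$ symbols per message.

Fix a row $b$ with content $x\in\mathbb F_q^\kappa$, and a set $\mathcal S$ of $k$ databases. They hold the values of the $\kappa$ homogeneous polynomials
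$$\sum_{i\in[\kappa]}\iota_i(\alpha_j)\,a_{b,s,i}\,x_i^{2^s},\qquad j\in\mathcal S,\ s\in[0:t-1], \tag{2}$$
where the $\iota_i$ are the Lagrange basis polynomials. The matrix $(\iota_i(\alpha_j))_{j\in\mathcal S,i\in[\kappa]}$ is a Cauchy matrix up to nonzero row and column factors, so any $k$ of its columns are independent.

Suppose that (2) has a common zero $x\ne0$ over $\overline{\mathbb F}_q$. If $x$ has at most $k$ nonzero entries, some scalar must vanish. Otherwise $x$ imposes $\kappa$ independent linear conditions on the scalars, while $x$ ranges over a projective space of dimension $\kappa-1$. So for generic scalars there is no such zero, and the resultant of (2) is a nonzero polynomial in the scalars. Its degree is bounded in terms of $k$ and $g$. For large $q$ we can therefore choose nonzero scalars in $\mathbb F_q$ that make all these resultants nonzero.

By Bézout's theorem, each value of (2) then has at most $g^\kappa$ preimages. Join two row contents by an edge if some $k$ databases cannot distinguish them. This graph has maximum degree less than $\binom nkg^\kappa$, so it has a proper coloring with that many colors. Every database also stores the color of each row. Now any $k$ databases determine the message, and the overhead tends to $0$ as $q\to\infty$.

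*Protocol.* We use interference alignment as in [11]. Write $\boldsymbol\ell_b=(\ell^{(m)}_{b,s})_{m,s}$. Expanding exponents in binary gives polynomials $\psi_{b,i}$ of degree at most $rt$ in $ft$ variables with $\psi_{b,i}(\boldsymbol\ell_b(\gamma_{b,i}))=X^{(v)}_{b,i}$. The user draws independent uniform polynomials $P_{b,i}$ of degree at most $rt$ in these variables, and sends
$$P_{b,i}+\frac{\psi_{b,i}}{\alpha_j-\gamma_{b,i}}$$
to database $j$. This query is uniform, hence private.

For each $i$, the database evaluates these polynomials at $\boldsymbol\ell_b(\alpha_j)$ and sums over $b$. The result is
$$\sum_b\frac{X^{(v)}_{b,i}}{\alpha_j-\gamma_{b,i}}+G_i(\alpha_j),$$
where the polynomial $G_i$ has degree less than $\tilde k$ and does not depend on $j$. The $n$ answers form an invertible Cauchy–Vandermonde system, so they yield $n-\tilde k$ desired symbols. ∎

## V. Numerical Results

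Table I compares PMC rates for $n=5$ and $k=2$, the parameters used in [9]. The candidates are all monomials of degree at most $g$.

**Table I.** PMC rates as $f,p\to\infty$.

| Scheme | $g=2$ | $g=3$ | $g=4$ |
|---|---|---|---|
| [8] and [9, Thm. 1] | 0.267 | 0.1 | 0 |
| [7], [9, Thm. 2], and [11] | 0.4 | 0.2 | 0 |
| PIR of each of the $g$ factors | 0.3 | 0.2 | 0.15 |
| Theorem 1 | 0.6 | 0.6 | 0.6 |

For all polynomials with $f=k=2$ and $g=1023$, Theorem 2 gives the rate $1-381/n$, while [11] gives $1-1024/n$.

## VI. Converse Bound

We now show that all remaining candidate sets stay away from the PLC capacity. First, a set that is not linearizable contains an obstruction made of at most two candidates. We then use the storage code to replace one message by an almost independent one. In an efficient protocol, each database's new answer is nearly determined by its old answer. By privacy, this holds for every desired function, which contradicts the obstruction.

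### A. Obstructions

Let $\phi\in\Phi$ depend on $x_m$ and $x_i$, and let $\hat\phi\in\Phi$ depend on $x_m$ and $x_{\hat\imath}$, where $i,\hat\imath\ne m$. The pairs $(\phi,i)$ and $(\hat\phi,\hat\imath)$ may coincide. Write $\phi=\phi(x,y,\mathbf z)$ with $x=x_m$ and $y=x_i$. Write $\hat\phi=\hat\phi(x,\hat y,\hat{\mathbf z})$ in the same way, with new indeterminates $\hat y,\hat{\mathbf z}$.

**Definition 3.** These data form an *obstruction* if the Jacobian determinant $\Delta$ of
$$(x,\tilde x,y,\hat y)\mapsto\big(\phi(x,y,\mathbf z),\ \phi(\tilde x,y,\mathbf z),\ \hat\phi(x,\hat y,\hat{\mathbf z}),\ \hat\phi(\tilde x,\hat y,\hat{\mathbf z})\big) \tag{3}$$
is a nonzero polynomial.

Put $\sigma=\partial_x\phi/\partial_y\phi$ and $\hat\sigma=\partial_x\hat\phi/\partial_{\hat y}\hat\phi$. Expanding the determinant shows that $\Delta=0$ is equivalent to
$$\sigma(x,y,\mathbf z)\,\hat\sigma(\tilde x,\hat y,\hat{\mathbf z})=\sigma(\tilde x,y,\mathbf z)\,\hat\sigma(x,\hat y,\hat{\mathbf z}). \tag{4}$$

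**Lemma 1.** *If $p>g^2$ and $\Phi$ has no obstruction, then $\Phi$ is linearizable.*

*Proof.* Variables that occur in no multivariate candidate can be placed in $\mathcal T_+$ with $u_m(z)=z$. We consider the others.

*Step 1: One rational function per variable.* For each $m$, fix a pair $(\hat\phi,\hat\imath)$. Since $q>2g-2$, we can substitute field elements for $\hat y,\hat{\mathbf z}$ so that both partial derivatives in $\hat\sigma$ stay nonzero. This turns $\hat\sigma$ into a nonzero function $w_m\in\mathbb F_q(x_m)$.

For two variables $x_m,x_i$ of a candidate $\phi$, let $r_{mi}=(\partial_m\phi/w_m)/(\partial_i\phi/w_i)$. By (4), $r_{mi}$ is free of $x_m$, and by symmetry it is free of $x_i$. Since $r_{mi}=r_{ml}r_{li}$, it is also free of every other variable $x_l$ of $\phi$. So it is constant. If $\mathcal I$ indexes the variables of $\phi$, it follows that $\mathrm d\phi$ is a rational multiple of a closed form
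$$\omega=\sum_{m\in\mathcal I}a_mw_m(x_m)\,\mathrm dx_m,\qquad a_m\in\mathbb F_q^*.$$

*Step 2: The two types.* Take distinct $m,i\in\mathcal I$. Fix the other variables so that $\phi$ becomes a polynomial $\chi(x,y)$ that depends on both $x=x_m$ and $y=x_i$. Then
$$a_iw_i(y)\,\partial_x\chi=a_mw_m(x)\,\partial_y\chi.$$
Write $\chi=\sum_{l\le t}c_l(x)y^l$ with $c_t\ne0$, and let $s$ be the largest index with $c_s'\neq0$. Comparing leading terms in $y$ shows that $w_m$ is a constant multiple of $c_s'/c_t$, and that $\deg w_i=t-1-s$.

If $s<t$, then $c_t$ is constant, and both $w_m$ and $w_i$ have nonnegative degree. If $s=t$, both have degree $-1$. After rescaling, each $w_m$ is therefore $u_m'$ or $u_m'/u_m$ for a polynomial $u_m$ with $1\le\deg u_m\le g$. Put $m$ in $\mathcal T_+$ in the first case and in $\mathcal T_\times$ in the second. All variables of one candidate have the same type. For $m\in\mathcal T_\times$, we choose $u_m$ monic and not a proper power, so that its root multiplicities have greatest common divisor $1$.

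*Step 3: Integration.* Let $\mathcal V$ be the space of polynomials $\chi$ of degree at most $g$ in $(x_m)_{m\in\mathcal I}$ such that $\mathrm d\chi=(\mathcal D\chi)\,\omega$ for some rational function $\mathcal D\chi$. Then $\phi\in\mathcal V$.

For every $m\in\mathcal I$ we have $\mathcal D\chi=\partial_m\chi/(a_mw_m)$, so the denominator of $\mathcal D\chi$ involves only $x_m$. Since $|\mathcal I|\ge2$, $\mathcal D\chi$ is a polynomial. Its degree is at most $\deg\chi-1-\deg w_m\le\deg\chi$. Since $\omega$ is closed, $\mathrm d(\mathcal D\chi)\wedge\omega=0$. Hence $\mathcal D$ is a linear operator on $\mathcal V$.

In the additive case, $\omega=\mathrm dU$ with $U=\sum a_mu_m(x_m)$, and $\deg\mathcal D\chi\le\deg\chi-\deg U$. By induction on the degree, $\mathcal D\chi=G(U)$ for a polynomial $G$. As $g<p$, $G$ has an antiderivative $F$ with $\deg F(U)\le g$. Then $\chi-F(U)$ has zero differential and degree less than $p$, so it is constant. Thus $\mathcal V\subseteq\mathbb F_q[U]$.

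In the multiplicative case, fix $m\in\mathcal I$ and put $\lambda_l=l/(a_m\deg u_m)$. If $\chi\in\mathcal V$ has degree $l$ in $x_m$, then $(\mathcal D-\lambda_l)\chi$ has smaller degree in $x_m$, and it is zero when $l=0$. Hence $\prod_{l=0}^g(\mathcal D-\lambda_l)=0$. The $\lambda_l$ are distinct, so $\mathcal D$ is diagonalizable.

Eigenvectors with eigenvalue $0$ are constant. An eigenvector $\chi$ with eigenvalue $\lambda\ne0$ satisfies $\partial_m\chi/\chi=\lambda a_mu_m'/u_m$ for all $m\in\mathcal I$. As a polynomial in $x_m$, it thus has the same roots as $u_m$, with multiplicities that are proportional modulo $p$. Products of two multiplicities are at most $g^2<p$, so the multiplicities are proportional over $\mathbb Q$. It follows that $\chi$ is a constant times $\prod_m u_m(x_m)^{\nu_m}$, with positive integers $\nu_m$ that equal $\lambda a_m$ in $\mathbb F_q$.

By the same size argument, the exponent vectors of any two such eigenvectors are proportional over $\mathbb Q$. So all eigenvectors are constant multiples of powers of a single product of this form, and $\phi$ is a polynomial in that product. ∎

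### B. The Answers of an Efficient Protocol

Fix a storage code with overhead $\eta\le\eta_0$, a protocol, and an obstruction. Assume $f\ge f_0$ and $p\ge p_0$. Renumber the messages so that the common variable of the obstruction is $x_1$.

Choose a set $\mathcal M$ of $f_0$ messages that contains $1$, $i$, and $\hat\imath$, and let $Z$ denote the messages outside $\mathcal M$. **In this subsection and the next, all information quantities are conditioned on $Z$ and on the queries.** Auxiliary variables are always, jointly with $W$, independent of the queries. We omit the superscript $v$ on the answers.

Concatenate $n$ independent copies of the system, shifting the roles of the databases cyclically. This changes neither rate nor overhead. The tuples $(C_j,Q_j,A_j,Z)$ now have the same distribution up to a permutation of the copies. By this symmetry and by privacy, the quantities
$$h=H(A_j),\qquad \delta(c)=\sup\{I(A_j;T): I(T;C_j)\le c\mathsf L\}$$
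depend on neither $j$ nor $v$. We have $\mathsf D\ge nh$. We may assume $h\le2\mathsf L$, since otherwise the bound we want is immediate. Define the excess per database
$$e=\max\Big\{0,\ h-\frac{\mathsf L}{n-k}\Big\}.$$

We write $o(\mathsf L)$ for a term bounded by $\varepsilon\mathsf L$, where $\varepsilon$ can be made arbitrarily small by choosing, in this order, an integer $M$ large, $f_0$ large, $\eta_0$ small, and $p_0$ large. These choices depend only on $n$, $k$, $g$, and $\varepsilon$.

**Lemma 2.** *There is $m^*\in\mathcal M\setminus\{1,i,\hat\imath\}$ for which the following hold.*

(a) *Let $I(T;W)\le4\mathsf L$, and let $\mathcal S,\mathcal S'$ be disjoint with $|\mathcal S|+|\mathcal S'|\le k$. For every $v$,*
$$H(A_{\mathcal S}\mid T,C_{\mathcal S'})\ge|\mathcal S|(h-e)-o(\mathsf L).$$
*In particular, $I(A_{\mathcal S};T,C_{\mathcal S'})\le ne+o(\mathsf L)$.*

(b) *If $|\mathcal S|=k$ and $\phi^{(v)}$ is $x_{m^*}$, $\phi$, or $\hat\phi$, then*
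$$H(A_{[n]}\mid A_{\mathcal S},X^{(v)})\le ne+o(\mathsf L).$$

(c) *If $v=m^*$, and $\mathcal F,\mathcal B$ are disjoint with $|\mathcal F|+|\mathcal B|=k$ and $|\mathcal B|\le n-k$, then*
$$H(A_{[n]}\mid C_{\mathcal F},A_{\mathcal B},W^{(m^*)})\le2(n-k)e+o(\mathsf L).$$

*Proof.* Let $I(T;W)\le c\mathsf L$, and let $\mathcal J$ be a set of at most $k-1$ databases with $j\notin\mathcal J$. By (1),
$$I(T,C_{\mathcal J};C_j)\le f_0\eta\mathsf L+c\mathsf L\le(c+1)\mathsf L.$$
So $H(A_j\mid T,C_{\mathcal J})\ge h-\delta(c+1)$. For $\mathcal S,\mathcal S'$ as in (a), the chain rule gives
$$H(A_{\mathcal S}\mid T,C_{\mathcal S'})\ge|\mathcal S|\,\big(h-\delta(c+1)\big). \tag{5}$$

Put $c_0=5$ and $c_{l+1}=nc_l+2$. The function $\delta$ is nondecreasing with values in $[0,2\mathsf L]$. Hence some $c\in\{c_0,\dots,c_{M-1}\}$ satisfies
$$\delta(nc+2)\le\delta(c)+2\mathsf L/M. \tag{6}$$

For each $j$, take $T_j$ that attains $\delta(c)$ up to $o(\mathsf L)$. We may generate $T_j$ from $(C_j,Z)$ with independent randomness, so that $I(T_{[n]};W)\le nc\mathsf L$. Since the messages are independent, some $m^*\in\mathcal M\setminus\{1,i,\hat\imath\}$ has
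$$I(T_{[n]};W^{(m^*)})\le nc\mathsf L/(f_0-3)=o(\mathsf L).$$

Let $v=m^*$, let $\mathcal F\subseteq[n]$ be arbitrary, and let $|\mathcal S|=k$. By recovery, (5), and (6),
$$\begin{aligned}
H(A_{[n]}\mid T_{\mathcal F},A_{\mathcal S},W^{(m^*)})
&=H(A_{[n]}\mid T_{\mathcal F})-H(W^{(m^*)}\mid T_{\mathcal F})-H(A_{\mathcal S}\mid T_{\mathcal F},W^{(m^*)})\\
&\le nh-|\mathcal F|\delta(c)-\mathsf L-k\big(h-\delta(c)\big)+o(\mathsf L)\\
&\le(n-k)e+(k-|\mathcal F|)\delta(c)+o(\mathsf L).
\end{aligned} \tag{7}$$

Taking $\mathcal F=[n]$ gives $\delta(5)\le\delta(c)\le e+o(\mathsf L)$. With (5), this proves (a).

For (c), take $\mathcal S=\mathcal F\cup\mathcal B$. The entropy in (c) is unchanged if we also condition on $T_{\mathcal F}$, and $C_{\mathcal F}$ determines $A_{\mathcal F}$. So it is at most the left side of (7), and (c) follows.

For (b), the candidate depends on a variable in $\mathcal M$. Given the other variables, it is a nonconstant polynomial in that variable, except with probability at most $g/q$. Therefore
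$$H(X^{(v)})\ge(1-g/q)(1-\log_qg)\mathsf L=\mathsf L-o(\mathsf L).$$
By recovery and (a), the entropy in (b) is at most $nh-H(X^{(v)})-k(h-e)+o(\mathsf L)\le ne+o(\mathsf L)$. ∎

### C. Resampling One Message

**Lemma 3.** *There are a uniform $\tilde W^{(1)}\in\mathbb F_q^{\mathsf L}$ and a random variable $\Xi$ such that $(W^{(1)},\tilde W^{(1)},\Xi)$ is independent of the other messages and*
$$I(W^{(1)};\tilde W^{(1)})=o(\mathsf L),\qquad H(W^{(1)}\mid\Xi)\ge\mathsf L/2-o(\mathsf L). \tag{8}$$
*Moreover, let $\tilde W$ be $W$ with its first message replaced by $\tilde W^{(1)}$. Then, for $\psi\in\{\phi,\hat\phi\}$,*
$$H\big(\psi(\tilde W)\mid\psi(W),\Xi,W^{(m^*)}\big)\le130\,ne/\rho+o(\mathsf L). \tag{9}$$

*Proof.* *Step 1: The coupling.* Partition $[k]$ into the least possible number $N$ of blocks $\mathcal B_1,\dots,\mathcal B_N$ of size at most $\min\{n-k,\lfloor k/2\rfloor\}$. This is where $k\ge2$ is needed. Either $N=\lceil k/(n-k)\rceil$ or $N\le3$, so $N(n-k)\le3n$. Put
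$$\mathcal F_b=[k]\setminus\mathcal B_b,\qquad \mathcal P_b=[k+1:k+|\mathcal B_b|].$$
Then $|\mathcal F_b\cup\mathcal P_b|=k$ and $|\mathcal B_b\cup\mathcal P_b|\le k$.

For each $m\in\mathcal M\setminus\{m^*\}$ and $b\in[N]$, draw $U_b^{(m)}$ uniformly among the words that have the same shares on $\mathcal B_b$ as $W^{(m)}$. These draws are independent given $W$. Let $\Pi^{(m)}$ collect, over all $b$, the shares of $U_b^{(m)}$ on $\mathcal F_b$. Let $\Gamma$ collect, over all $b$, the shares of $U_b^{(1)}$ on $\mathcal P_b$.

Let $(\tilde W^{(1)},\tilde U^{(1)}_{[N]},\tilde\Pi^{(1)})$ be a conditionally independent copy of $(W^{(1)},U^{(1)}_{[N]},\Pi^{(1)})$ given $\Gamma$. For $m=m^*$ and for $m\notin\mathcal M$, put $U_b^{(m)}=W^{(m)}$. For all $m\ne1$, put $\tilde U_b^{(m)}=U_b^{(m)}$.

Each of $W,U_b,\tilde U_b,\tilde W$ is now a uniform collection of $f$ messages, so Lemma 2 applies to each of them. Their stored contents agree on the indicated databases:
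$$W\ \overset{\mathcal B_b}{\longleftrightarrow}\ U_b\ \overset{\mathcal P_b}{\longleftrightarrow}\ \tilde U_b\ \overset{\mathcal B_b}{\longleftrightarrow}\ \tilde W. \tag{10}$$
Put $\Theta=(\Pi^{(1)},\tilde\Pi^{(1)})$ and $\Omega=(\Theta,W^{(m^*)})$. Decoding along (10) shows that $\tilde W^{(1)}$ is a function of $(W^{(1)},\Theta)$.

By conditional independence and (1), both $I(W^{(m)};\Pi^{(m)})$ and $I(W^{(1)};\Gamma)$ are at most $N\eta\mathsf L$. The second bound gives the first part of (8).

The pair $(\Pi^{(1)},\Gamma)$ determines every $U_b^{(1)}$, and hence $W^{(1)}$. So its entropy is at least $H(\Pi^{(1)})+\mathsf L-N\eta\mathsf L$. Since $H(\Gamma)\le(1+\eta)\mathsf L$, we get $I(\Pi^{(1)};\Gamma)\le(N+1)\eta\mathsf L$. Therefore
$$I(W^{(1)};\Theta)\le I(W^{(1)};\Pi^{(1)})+I(\tilde\Pi^{(1)};\Gamma)=o(\mathsf L). \tag{11}$$

*Step 2: Groups of databases.* Let $v=m^*$. Write $A_j$ and $\tilde A_j$ for the answers to the same query on $W$ and on $\tilde W$. Write $\Pi$ for the collection of the $\Pi^{(m)}$ with $m\neq1$.

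Together with $Z$, the pair $(\Omega,\Pi)$ determines the contents of the databases $\mathcal F_b$ under both $U_b$ and $\tilde U_b$. Apply Lemma 2(c) to $U_b$ with $(\mathcal F_b,\mathcal B_b)$, and to $\tilde U_b$ with $(\mathcal F_b,\mathcal P_b)$. By (10),
$$H(\tilde A_{\mathcal B_b}\mid A_{\mathcal B_b},\Omega,\Pi)\le4(n-k)e+o(\mathsf L).$$
Removing $\Pi$ from the conditioning costs at most $I(W,\Theta;\Pi)\le f_0N\eta\mathsf L=o(\mathsf L)$. Summing over $b$ gives
$$H(\tilde A_{[k]}\mid A_{[k]},\Omega)\le12ne+o(\mathsf L).$$

Now apply Lemma 2(b) to $W$ and to $\tilde W$. For every $k$-set $\mathcal K$, this gives
$$H(\tilde A_{\mathcal K}\mid A_{\mathcal K},\Omega)\le14ne+o(\mathsf L).$$
For $\mathcal S\subseteq\mathcal K$, the pair $(A_{\mathcal S},\tilde A_{\mathcal S})$ is a function of $(C_{\mathcal S},W^{(1)},\Omega)$. Also $I(W^{(1)},\Omega;W)=2\mathsf L$. By Lemma 2(a), removing $A_{\mathcal K\setminus\mathcal S}$ from the conditioning of $\tilde A_{\mathcal S}$ costs at most $ne+o(\mathsf L)$. Hence
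$$H(\tilde A_{\mathcal S}\mid A_{\mathcal S},\Omega)\le15ne+o(\mathsf L)\qquad\text{whenever }|\mathcal S|\le k. \tag{12}$$

*Step 3: Single databases.* Privacy only transfers statements about one database, so we convert (12) into such statements. Let $V_{\mathcal J}$ consist of the shares of $W^{(1)}$ and $\tilde W^{(1)}$ on $\mathcal J$, and put
$$\xi(j,\mathcal J)=H(\tilde A_j\mid A_j,V_{\mathcal J},\Omega).$$
This is nonincreasing in $\mathcal J$. We claim that some $\mathcal J$ with $|\mathcal J|\le k/4$ satisfies
$$\sum_{j\in[n]}\xi(j,\mathcal J)\le128\,ne/\rho+o(\mathsf L). \tag{13}$$

If $k<4$, take $\mathcal J=\emptyset$. By (12) with $\mathcal S=\{j\}$, the sum is at most $15n^2e+o(\mathsf L)\le45ne/\rho+o(\mathsf L)$.

If $k\ge4$, let $s=\lfloor k/4\rfloor\ge k/8$. Consider $j\notin\mathcal J$ with $|\mathcal J|<s$. The pair $(A_{\mathcal J},\tilde A_{\mathcal J})$ is a function of $V_{\mathcal J}$ and the shares of the other messages on $\mathcal J$. By (1), those shares carry at most $f_0\eta\mathsf L$ information about $(C_j,W^{(1)},\Theta)$, given $W^{(m^*)}$. Using this and then Lemma 2(a),
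$$\begin{aligned}H(A_j,\tilde A_j\mid A_{\mathcal J},\tilde A_{\mathcal J},\Omega)&\ge H(A_j,\tilde A_j\mid V_{\mathcal J},\Omega)-o(\mathsf L)\\&\ge h-e+\xi(j,\mathcal J)-o(\mathsf L).\end{aligned}$$

For $\mathcal S=\{j_1,\dots,j_s\}$, (12) gives $H(A_{\mathcal S},\tilde A_{\mathcal S}\mid\Omega)\le sh+15ne+o(\mathsf L)$. By the chain rule,
$$\sum_{l=1}^s\xi(j_l,\{j_1,\dots,j_{l-1}\})\le16ne+o(\mathsf L).$$

Let $\bar\xi_l$ be the mean of $\xi(j,\mathcal J)$ over $|\mathcal J|=l$ and $j\notin\mathcal J$. This sequence is nonincreasing, so averaging the last inequality gives $\bar\xi_{s-1}\le16ne/s+o(\mathsf L)$. For $j\in\mathcal J$ we have $\xi(j,\mathcal J)\le\xi(j,\mathcal J\setminus\{j\})$. Thus, for a uniformly random $s$-set $\mathcal J$, the sum in (13) has mean at most $s\bar\xi_{s-1}+(n-s)\bar\xi_s\le n\bar\xi_{s-1}$. This proves the claim.

Fix such a $\mathcal J$ and put $\Xi=(\Theta,V_{\mathcal J})$. Since $H(V_{\mathcal J})\le(1+\eta)\mathsf L/2$, (11) gives the second part of (8).

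*Step 4: Changing the desired function.* The quantity $\xi(j,\mathcal J)$ depends on the queries only through the distribution of $Q_j$. By privacy, (13) therefore holds for every $v$.

Take $\phi^{(v)}=\psi$. The answers $\tilde A_{[n]}$ determine $\psi(\tilde W)$. So Lemma 2(b) and (13) give
$$H\big(\psi(\tilde W)\mid A_{[k]},\psi(W),\Xi,W^{(m^*)}\big)\le ne+128ne/\rho+o(\mathsf L).$$
Finally, $T=(\psi(W),\psi(\tilde W),\Xi,W^{(m^*)})$ satisfies $I(T;W)\le4\mathsf L$. By Lemma 2(a), removing $A_{[k]}$ from the conditioning costs at most $ne+o(\mathsf L)$. This proves (9). ∎

### D. The Outer Bound

**Theorem 3.** *Fix $2\le k<n$ and $g$. There are $f_0$, $p_0$, and $\eta_0>0$, depending only on $n,k,g$, with the following property. Let $f\ge f_0$ and $p\ge p_0$. Let $\Phi$ be a candidate set of degree at most $g$ that includes the messages and is not linearizable. Then every protocol, on every storage code with overhead at most $\eta_0$ and any message length, satisfies*
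$$\frac1{\mathsf R}\ \ge\ \frac n{n-k}+\frac{k}{600\,n}. \tag{14}$$

*Proof.* Lemma 1 provides an obstruction, to which we apply Lemma 3. From now on all conditioning is explicit.

Let $x=W^{(1)}$, $\tilde x=\tilde W^{(1)}$, and $y=W^{(i)}$, and let $\mathbf z$ be the remaining messages. Take $\hat y$ and $\hat{\mathbf z}$ in the same way from a fresh independent copy of $W^{(2)},\dots,W^{(f)}$, with $\hat\imath$ in place of $i$. Let $Y$ be the four vectors obtained by applying (3) symbol by symbol.

The tuple $\mathbf z$ contains $Z$ and $W^{(m^*)}$, and $\hat{\mathbf z}$ contains their copies. So (9) and (8) give
$$H(Y\mid\Xi,\mathbf z,\hat{\mathbf z})\le2\mathsf L+260\,ne/\rho+o(\mathsf L), \tag{15}$$
$$H(x,y,\hat y\mid\Xi,\mathbf z,\hat{\mathbf z})\ge\tfrac52\mathsf L-o(\mathsf L). \tag{16}$$

We next show that $Y$ nearly determines $(x,y,\hat y)$. For $l\in[\mathsf L]$, let $\pi_l$ be the probability that $\Delta$ vanishes on the $l$-th symbols. Under the uniform distribution this event has probability at most $4g/q$, by the Schwartz–Zippel lemma. The actual distribution of the $l$-th symbols has divergence $I(x_l;\tilde x_l)$ from the uniform one. By data processing,
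$$\pi_l\log_q\frac q{4g}\le I(x_l;\tilde x_l)+\log_q2.$$
Both $x$ and $\tilde x$ are uniform, so $\sum_lI(x_l;\tilde x_l)\le I(x;\tilde x)=o(\mathsf L)$. Hence $\sum_l\pi_l=o(\mathsf L)$.

By Bézout's inequality, a fiber of (3) contains at most $g^4$ points with $\Delta\ne0$. Therefore
$$H(x,y,\hat y\mid Y,\mathbf z,\hat{\mathbf z})\le\sum_l\big(\log_q2+4\log_qg+3\pi_l\big)=o(\mathsf L).$$

Combining this with (15) and (16) gives $ne\ge\rho\mathsf L/520-o(\mathsf L)$. Choose the constants so that the right side is at least $\rho\mathsf L/600$. Then $e>0$, so $\mathsf D\ge nh=n\mathsf L/(n-k)+ne$, and (14) follows. ∎

### E. Consequences

Theorems 1 and 3 together answer the question of [9].

**Corollary 1.** *Fix $2\le k<n$ and $g$. Consider a sequence of candidate sets of degree at most $g$, each including the messages, with $f\to\infty$ and $p\to\infty$. Storage codes with overhead tending to $0$ and protocols with rate tending to $1-k/n$ exist if and only if all but finitely many of the sets are linearizable.*

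The same proof covers linear storage, including the RS-coded systems of [7]–[11].

**Corollary 2.** *Let $f\ge f_0$, $p\ge p_0$, and $\eta\le\eta_0$, and suppose that the shares are $\mathbb F_p$-linear functions of the messages. Then (14) holds unless every multivariate candidate is a polynomial in one linear form.*

*Proof.* The word $U_b^{(1)}-\tilde U_b^{(1)}$ has zero shares on $\mathcal P_b$, and $\Theta$ gives its shares on $\mathcal F_b$. So $\Theta$ determines this word. By (10), it also determines $W^{(1)}-\tilde W^{(1)}$.

Hence (9) holds for $\hat\phi=x+\hat y$, whether or not this is a candidate. The proof of Theorem 3 then yields (14), unless (4) always holds with $\hat\sigma=1$. In that case we may take every $w_m=1$ in the proof of Lemma 1, and Step 3 there applies with $u_m(z)=z$. ∎

In particular, the logarithmic storage of Section III cannot be replaced by a linear code once $x_1x_2$ is a candidate. The last example shows that the gap in (14) has the right order at every code rate.

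**Example 2.** Let $\Phi=\{x_1,\dots,x_f,\ x_1x_2+x_3\}$, which is not linearizable, and let $q$ be large.

If $\rho\le1/4$, the scheme of [11] has rate at least $1-2\rho$. If $\rho>1/4$, use a systematic RS code. The user always downloads the $\mathsf L$ values of $x_1x_2+x_3$ from the systematic databases, and also runs a PIR protocol of rate at least $1-\rho$, with a dummy index when no message is wanted.

In both cases the overhead is $0$ and
$$\frac1{\mathsf R}\le\frac n{n-k}+\frac{4k}n .$$
Thus the constant $1/600$ in (14) cannot be replaced by any number larger than $4$.
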